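\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\qed{\begin{flushright}{\sc Q.E.D.}\end{flushright}}
\def\R{{\bf R}}
\def\Pr{{\bf Pr}}
\def\cA{{\cal A}}
\def\cB{{\cal B}}
\def\cG{{\cal G}}
\def\cI{{\cal I}}
\def\cM{{\cal M}}

\title{Threshold functions on a layer of the Boolean cube and nonsingularity of sparse $\{0,1\}$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\geq 3$. Let $t_k(n)$ be the number of threshold functions on the set of $\{0,1\}$-vectors of length $n$ with $k$ ones, that is, the number of threshold $k$-uniform hypergraphs on $n$ labelled vertices. Let $Q_k(n)$ be the probability that $n$ random vectors of this set are linearly independent over $\R$. We prove that Schl\"afli's bound becomes asymptotically exact after multiplication by $Q_k(n)$ and an explicit constant:
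$$t_k(n)\sim \kappa_k\,\beta\,Q_k(n)\cdot 2\binom{\binom nk-1}{n-1},\qquad n\to\infty,$$
where $\beta\in(0,1)$ solves $(1-\beta)(e^{k\beta}-1)=k\beta$. We also find the asymptotics of the exponentially small probability $Q_k(n)$, and hence of $t_k(n)$. The constant $\kappa_k$ equals $1$ for $k\geq4$, while $\kappa_3\approx0.0074$.
\end{abstract}

\section{Introduction.}

\begin{df}
Let $H=H_{n,k}$ be the set of vectors in $\{0,1\}^n$ with exactly $k$ ones, $n>k$. A map $H\to\{\pm1\}$ is a threshold function on the $k$-th layer if the preimage of $1$ is the intersection of $H$ with a half-space.
\end{df}

We write $t_k(n)$ for the number of these functions and put $T=\binom nk$. Elements of $H$ are identified with $k$-subsets of $[n]$ and are called {\it edges}. Since $H$ lies in an affine hyperplane missing the origin, $t_k(n)$ is the number of chambers of the arrangement $\{e^{\perp}:e\in H\}$ in $\R^n$. It also counts threshold hypergraphs \cite{RRST} and vertices of the polytope of degree sequences of $k$-uniform hypergraphs \cite{BS,KR}.

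For the whole cube, Schl\"afli's theorem \cite{Sch} bounds the number of threshold functions by $(2+o(1))\binom{2^n-1}{n}$. Zuev \cite{Zue} showed that the logarithm of this bound is asymptotically correct, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} came within a factor $e^{O(n)}$. Irmatov \cite{Irm} expressed the M\"obius invariant $\eta^{\bigstar}$ of an arrangement through combinatorial flags. He used this to connect the problem with the singularity of random $\{\pm1\}$-matrices, and announced the asymptotics in both problems. His proofs of the asymptotics have been questioned \cite{JSS,Xie}, and we do not rely on them. In 2026 Xie \cite{Xie} proved that Schl\"afli's bound is asymptotically exact for the cube, and Hu, Song and Wu \cite{HSW} obtained the asymptotics of the singularity probability.

On a layer with fixed $k$ the situation is different. Let
$$Q_k(n)=\Pr(\det M\neq0),$$
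where the rows of the $n\times n$ matrix $M$ are independent uniform elements of $H$. Ferber, Kwan and Sauermann \cite{FKS} proved that $Q_k(n)\to1$ for $(1+\varepsilon)\ln n\leq k\leq n/2$. For fixed $k$, zero columns make $Q_k(n)$ exponentially small. This suggests a question. {\it Does the connection between threshold functions and singularity survive when almost all matrices are singular?}

The asymptotics of $t_2(n)$ is due to Beissinger and Peled \cite{BP}. For fixed $k\geq3$ the best estimates known to us are
\begin{equation}\label{old}
\left(\frac{e^{1-k}n^{k-1}}{(k-1)!}\right)^{n}e^{o(n)}\leq t_k(n)\leq 2\sum_{i=0}^{n-1}\binom{T-1}{i}\sim2\binom{T-1}{n-1}.
\end{equation}
The upper bound is Schl\"afli's. The lower bound follows from the inequality $t_k(n+1)\geq\binom n{k-1}t_k(n)$, obtained by varying the weight of a new vertex. The two sides of (\ref{old}) differ by an exponential factor.

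We answer the question for every fixed $k\geq3$ and determine both quantities up to a factor $1+o(1)$. Let $\beta$ be the unique root in $(0,1)$ of
\begin{equation}\label{beta}
(1-\beta)(e^{k\beta}-1)=k\beta,
\end{equation}
and put
$$\gamma=(k-1)(1-\beta),\qquad \rho=\frac{(1-e^{-k\beta})\,e^{\beta-1}}{\beta}.$$

\medskip\noindent{\bf Theorem 3} {\it For fixed $k\geq3$ and $n\to\infty$,}
$$Q_k(n)\sim(1-\gamma^2)^{1/4}\,e^{\gamma/2}\,\beta^{-1/2}\,\rho^{\,n}.$$

\medskip\noindent{\bf Theorem 5} {\it For fixed $k\geq3$ and $n\to\infty$,
$$t_k(n)\sim\kappa_k\,\beta\,Q_k(n)\cdot2\binom{T-1}{n-1},$$
where $\kappa_k=1$ for $k\geq4$ and $\kappa_3\approx0.0074$ is given by (\ref{kappa}). Explicitly,}
$$t_k(n)\sim\kappa_k\,k!\,\sqrt{\frac{2\beta}{\pi}}\,(1-\gamma^2)^{1/4}e^{\gamma/2-\binom k2}\;n^{\frac12-k}\left(\frac{e\rho\,n^{k-1}}{k!}\right)^{n}.$$

For $k=3$ we have $\beta=0.7163\ldots$ and $\rho=0.9286\ldots$, so that $t_3(n)\sim Cn^{-5/2}(cn^2)^n$ with $c=0.4207\ldots$ For $k=2$ the connection fails (Remark 1).

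The number $\beta$ is the proportion of rows in the 2-core of a typical nonsingular matrix. Deleting a row outside the core leaves a hyperplane that contains a positive proportion of $H$, and its flags have negligible weight. Deleting a random row of the core leaves a hyperplane with only $n+O(1)$ of the $T$ edges (Theorem \ref{extra}). This last statement is the main step. Its analogue for the cube is proved in \cite{Xie} by arithmetic methods; our proof uses real incidence geometry.

Throughout, $k\geq3$ is fixed and $n\to\infty$. Constants may depend on $k$ and on other fixed parameters. ``Whp'' means with probability $1-o(1)$. Two laws are {\it close} if their total variation distance is $o(1)$.

\section{The invariant $\eta^{\bigstar}$ and weights of combinatorial flags.}

Let $\cI_r$ be the family of linearly independent $r$-subsets of $H$. For $B\subset H$, an edge of ${\rm span}\,B$ that is not in $B$ is called {\it extra}. Let $D(B)$ be the number of extra edges. If $B$ is independent and $e$ is extra, $C(e)$ denotes the unique circuit in $B\cup\{e\}$.

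\begin{df}
For independent $B$, the weight $w(B)$ is the probability that, in a uniformly random order on $H$, no extra edge $e$ is the first element of $C(e)$.
\end{df}

Splitting this event according to the order induced on $B$, one gets the symmetrized flag weight $\sum(q_1\cdots q_r)^{-1}$ of \cite{Irm}. Here the sum is over the orderings of $B$, and $q_l$ is the number of edges in the span of the last $l$ elements. The event forces the first edge of ${\rm span}\,B$ to belong to $B$. Hence, for nonempty $B$,
\begin{equation}\label{wup}
w(B)\leq\frac{|B|}{|B|+D(B)}.
\end{equation}
Put $b_r=\sum_{B\in\cI_r}w(B)$. Let $\eta^{\bigstar}(H)$ be the absolute value of the M\"obius number of the lattice of subspaces spanned by edges.

\begin{lm}\label{nbc}
Each of the numbers $t_k(n)$ and $2\eta^{\bigstar}(H)$ equals
$$2b_{n-1}+O(b_{n-2})+O(n^6T^{-3}|\cI_n|).$$
\end{lm}

\proof The event defining $w(B)$ says that $B$ contains no broken circuit. By Whitney's theorem \cite{Bjo}, the number of such $r$-sets does not depend on the order, so it equals $b_r$, and $b_n=\eta^{\bigstar}(H)$. By Zaslavsky's theorem \cite{Zas}, $t_k(n)=\sum_rb_r$. Adding or removing the first edge of $H$ preserves the absence of broken circuits. Therefore $b_{n-1}-b_{n-2}\leq b_n\leq b_{n-1}$.

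Apply a random permutation of coordinates to a fixed basis contained in $H$. Each of the $n$ resulting edges is uniform, and at least one of them lies outside any given proper subspace. So every proper subspace misses at least $T/n$ edges. This gives $|\cI_r|\leq(n^2/T)|\cI_{r+1}|$ for $r<n$, which bounds $\sum_{r\leq n-3}b_r$.
\qed

\section{Two properties of measures on ${\bf RP}^{d-1}$.}

All measures in this section have finite support. The first lemma is a weighted statement of the type proved by Beck \cite{Bec} and by Szemer\'edi and Trotter \cite{ST}. Its proof uses Willard's partition \cite{Wil}.

\begin{lm}\label{beck}
There is a function $\omega(\varepsilon)$, tending to $0$ with $\varepsilon$, with the following property. Let $\mu$ be a measure of mass at most $1$ on ${\bf RP}^{d-1}$, $d\geq3$, and let $0<\varepsilon\leq1/2$. The pairs of distinct points $x,y$ whose line $\ell$ satisfies
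$$\mu(\ell)\leq\varepsilon,\qquad\mu(x)\leq\varepsilon\mu(\ell),\qquad\mu(y)\leq\varepsilon\mu(\ell)$$
have $\mu\times\mu$-measure at most $\omega(\varepsilon)$.
\end{lm}

\proof After a generic projection we may assume that $\mu$ lives in $\R^2$. By the ham sandwich theorem, two lines cut the plane into at most four open regions, each with at most a quarter of the mass. Any line meets at most three of these regions. Repeat the construction inside each region, $t$ times in all. We get fewer than $4^t$ cutting lines and open convex cells of mass at most $4^{-t}$. Any line meets at most $3^t$ cells.

Consider the lines $\ell$ containing at least two points of the support. Call $x\in\ell$ light on $\ell$ if $\mu(x)\leq\varepsilon\mu(\ell)$. Let $m_\ell$ be the mass of the light points, and $m'_\ell$ the mass of those lying in cells. We must bound the sum of $m_\ell^2$ over the lines with $\mu(\ell)\leq\varepsilon$. A light point satisfies $\mu(\ell)\leq2\mu(\ell\setminus\{x\})$, and two points determine a line. Hence
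$$\sum_\ell m_\ell\,\mu(\ell)\leq2.$$

The cutting lines contribute at most $4^t\varepsilon^2$. For any other line, $m_\ell-m'_\ell\leq4^t\varepsilon\mu(\ell)$. The Cauchy--Schwarz inequality gives
$$m_\ell^2\leq(m'_\ell)^2+2\cdot4^t\varepsilon\,m_\ell\mu(\ell),\qquad(m'_\ell)^2\leq3^t\bigl(P_\ell+\varepsilon\,m_\ell\mu(\ell)\bigr),$$
where $P_\ell$ is the measure of the pairs of distinct points of $\ell$ that lie in a common cell. Since $\sum_\ell P_\ell\leq4^{-t}$, we may take $\omega(\varepsilon)=\inf_t\left((3/4)^t+7\cdot4^t\varepsilon\right)$.
\qed

The second lemma is a form of the fractional Sylvester--Gallai theorem of Barak, Dvir, Wigderson and Yehudayoff \cite{BDWY}. We prove it with Forster's normalization \cite{For}; see \cite{DH} for a similar use.

\begin{lm}\label{sg}
Let $\mu$ be a probability measure on ${\bf RP}^{d-1}$ that gives every hyperplane mass less than $1/d$. Let $\sigma$ be a measure on collinear triples whose three marginals on pairs are at most $\mu\times\mu$. Then $\sigma$ has mass at most $4/d$.
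\end{lm}

\proof Represent points by unit vectors, and let $p<1/d$ be the largest mass of a hyperplane. Every part of the support of mass greater than $p$ spans $\R^d$. So there is $c\in(0,1)$ such that $\mu\{x:|\langle u,x\rangle|<c\}\leq p$ for all unit vectors $u$. For $A\in SL_d(\R)$ we have $|Ax|\geq\|A\|^{1-d}$, and $|Ax|\geq\|A\|\,|\langle u,x\rangle|$ for a top singular vector $u$. Hence
$$\int\ln|Ax|\,d\mu\geq(1-pd)\ln\|A\|+\ln c.$$
Thus the integral attains its minimum on $SL_d(\R)$. At a minimum, differentiation shows that the unit vectors $\hat x=Ax/|Ax|$ satisfy $\int\hat x\hat x^{\top}d\mu=I/d$. Consequently $\iint\langle\hat x,\hat y\rangle^2d\mu\,d\mu=1/d$.

The Gram matrix of three unit vectors in a plane has trace $3$ and rank at most $2$, so the squares of its entries sum to at least $9/2$. Therefore every collinear triple satisfies
$$\langle\hat x,\hat y\rangle^2+\langle\hat y,\hat z\rangle^2+\langle\hat x,\hat z\rangle^2\geq3/4.$$
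The integral of the left side against $\sigma$ is at most $3/d$.
\qed

\section{The number of hypergraphs with a given deficiency.}

Let $B\subset H$. As long as some vertex lies in exactly one edge, remove that edge and call the vertex its {\it head}. The remaining edges form the {\it core}, the largest subset of $B$ with no vertex of degree one. Let $S=S(B)$ be the set of vertices covered by the core. The other vertices are {\it outer}. The {\it deficiency} of $B$ is $|S|$ minus the number of core edges. If $B$ has $n-j$ edges and deficiency $i$, then exactly $j-i$ outer vertices are not heads.

\begin{df}
For $j\geq0$, let $\cA_j$ be the family of $(n-j)$-subsets of $H$ with nonnegative deficiency. Let $\cB_j\subset\cA_j$ consist of those with deficiency $j$.
\end{df}

Clearly $\cI_{n-j}\subset\cA_j$ and $\cA_0=\cB_0$. A member $B$ of $\cB_j$ consists of a core with $|S|-j$ edges and of one {\it outer edge} $\{x\}\cup\tau(x)$ for each outer vertex $x$, where the arrows $x\to y$, $y\in\tau(x)$, form an acyclic digraph. Conversely, all such data define a member of $\cB_j$. The sets $\tau(x)$ are determined by $B$, since two different assignments of heads would produce a directed cycle. A vector in $\R^S$ orthogonal to the core extends uniquely to a vector $v\perp B$, by the rule
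\begin{equation}\label{ext}
v_x=-\sum_{y\in\tau(x)}v_y .
\end{equation}
A set of vertices {\it reaches} its own outer vertices and all outer vertices on directed paths starting from them.

Put $\varphi(z)=e^z-1-z$, $\lambda=k\beta$ and $\nu=k-\gamma$. Equation (\ref{beta}) means that $\lambda\varphi'(\lambda)/\varphi(\lambda)=k$. The function $z\varphi'(z)/\varphi(z)$ increases from $2$ to $\infty$ and is less than $3$ at $z=2.145$. So $\beta$ is well defined and $\lambda>2.145$. Let $\xi$ have the law $\Pr(\xi=i)=\lambda^i/(i!\,\varphi(\lambda))$, $i\geq2$. From (\ref{beta}) we get $\varphi(\lambda)=k\beta^2/(1-\beta)$ and
$${\bf E}\,\xi=k,\quad{\bf E}\,\xi(\xi-1)=k\nu,\quad{\rm Var}\,\xi=k(1-\gamma),\quad2\,\Pr(\xi=2)=k(1-\beta).$$
In particular, $\gamma<1$.

We use the following random model $\cM(s,j)$. Fix an $s$-set $S$, and take $m=s-j$ core edges with $k$ labelled slots each. Assign vertices of $S$ to the slots uniformly, subject to using each vertex at least twice. Independently, choose a uniform $(k-1)$-set $\tau(x)\subset[n]\setminus\{x\}$ for each $x\notin S$. A {\it loop} is a pair of slots of one edge holding the same vertex. Conditioned on having no loops, no repeated core edges and no directed cycles, the model is a uniform member of $\cB_j$ with the given $S$.

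A {\it thin cycle} of length $l\geq2$ is a cycle in the incidence graph of the core that consists of $l$ edges and $l$ vertices, each of these vertices having degree two in the core.

\begin{lm}\label{model}
There is $\delta=\delta(k)\in(0,\beta/2)$ such that the following holds in $\cM(s,j)$ for fixed $j$ and $s=\beta n+o(n)$.
\begin{enumerate}
\item The numbers of loops, of thin cycles of each length $l\geq2$, and of directed cycles of each length $l\geq2$ converge jointly to independent Poisson variables with means $(k-1)\nu/2$, $\gamma^l/(2l)$ and $\gamma^l/l$. Whp no core edge is repeated. The probability of a directed cycle longer than $L$, or of a thin cycle with length in $(L,\delta n]$, is at most $e^{-cL}+o(1)$ for large fixed $L$, where $c>0$.
\item Whp every vertex reaches $O(\ln n)$ vertices. Two independent uniform edges of $H$ whp reach disjoint sets.
\item Whp every $V\subset S$ with $|V|\leq\delta n$ has two properties. It misses some core edge. If no core edge has exactly one slot in $V$, then all vertices of $V$ have core degree two, and every core edge has zero or two slots in $V$.
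\end{enumerate}
\end{lm}

\proof The core degrees $d_x$ are independent copies of $\xi$ conditioned on having sum $km$. By the local limit theorem this condition has probability of order $n^{-1/2}$. By Chebyshev's inequality, the proportion of each degree and each fixed empirical moment therefore converge in probability to those of $\xi$. We fix degrees with this behaviour. The $km$ half-edges at the vertices are then matched uniformly with the slots. Let $s_2$ be the number of vertices of degree two, so that $2s_2/(km)\to1-\beta$.

We start with assertion 3. By the Cauchy--Schwarz inequality, a set of at most $\delta n$ vertices has total degree $t=O(\sqrt\delta\,n)$. For small $\delta$ this is less than $m$, so the set misses an edge.

Now count the sets $V$ with $r$ vertices and total degree $t$ whose slots lie in $u$ edges, at least two in each. Then $r,u\leq t/2$; put $h=t-r-u\geq0$. For $0<z\leq1$, the numbers of possible vertex sets and slot sets are at most
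$$\frac{z^{2r-t}(s_2+sz)^r}{r!}\qquad\mbox{and}\qquad\frac{z^{2u-t}m^u\left(\binom k2+2^kz\right)^u}{u!}.$$
A given vertex set occupies a given slot set with probability at most $t!/(km-t)^t$. Since $t!/(r!\,u!)\leq2^{r+u}t^h$, the expected number of sets $V$ is at most
$$a_1^r\,a_2^u\left(\frac{t}{z^2(km-t)}\right)^h,\qquad a_1=\frac{2(s_2+sz)}{km-t},\quad a_2=\frac{2m\left(\binom k2+2^kz\right)}{km-t}.$$
For small $z$ and $\delta$, the numbers $a_1,a_2$ are near $1-\beta$ and $k-1$, and $a_1a_2\leq\gamma_1$ for a constant $\gamma_1<1$. As $r,u\geq t/2-h$, the bound is at most $\gamma_1^{t/2}(Ct/n)^h$. For given $t,h$ there are at most $2h+1$ pairs $(r,u)$. With $z$ fixed and $\delta$ small enough, the sum over all $t$ and all $h\geq1$ is $O(1/n)$. This proves assertion 3. The case $h=0$ bounds the expected number of thin cycles of length $l\leq\delta n$ by $\gamma_1^l$.

The three expectations in assertion 1 are asymptotic to
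$$\frac{m\binom k2\sum d_x(d_x-1)}{(km)^2},\qquad\frac1{2l}\left(\frac{mk(k-1)\cdot2s_2}{(km)^2}\right)^l,\qquad\frac1l\left(\frac{(n-s)(k-1)}{n-1}\right)^l .$$
The last expression is also an upper bound for every $l$, which completes the tail estimate. All the objects counted are cycles of the incidence graph. In a joint factorial moment, tuples of disjoint cycles contribute the product of the means, up to $o(1)$. The union of any other tuple has more incidences than nodes, so these tuples contribute $O(1/n)$. The same bound applies to repeated edges. The method of moments gives assertion 1.

Finally, expose the sets $\tau(x)$ along directed paths. A given vertex reaches $r$ or more vertices with probability at most
$$\Pr\bigl({\rm Bin}((k-1)r,\,1-\beta+o(1))\geq r-1\bigr),$$
which is exponentially small in $r$ because $\gamma<1$. So the explorations from two random edges whp make $O(\ln n)$ random choices each, and they meet with probability $o(1)$.
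\qed

\begin{df}
A hypergraph $B\in\cB_j$ is regular if no nonzero vector $v\perp B$ is constant on all but at most $\delta n$ vertices of $S(B)$. The family of regular members of $\cB_j$ is denoted by $\cG_j$.
\end{df}

By (\ref{ext}), regularity depends only on the core. Note that $\cI_n\subset\cG_0$.

\begin{thm}\label{count}
For fixed $j\geq0$,
\begin{equation}\label{Bj}
|\cB_j|\sim\frac{e^{\gamma/2}}{\sqrt\beta}\,\rho^{\,n}\,\frac{T^n}{n!}\left(\frac{\beta n}T\right)^j,\qquad|\cG_j|\sim(1-\gamma^2)^{1/4}|\cB_j|.
\end{equation}
The family $\cA_j$ has $O(n^{j-i}|\cB_j|)$ members of deficiency $i$, and $O(e^{-n^{1/4}}|\cB_j|)$ members with $\bigl||S|-\beta n\bigr|>n^{2/3}$. All but $o(|\cB_j|)$ members of $\cB_j\setminus\cG_j$ are orthogonal to a nonzero vector with at least $\beta n/3$ zero coordinates.
\end{thm}

\proof Let $c(s,m)$ be the number of $k$-uniform hypergraphs on $s$ labelled vertices with $m$ edges and minimum degree at least two. The number of admissible assignments of vertices to slots is
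$$(km)!\,\varphi(\lambda)^s\lambda^{-km}\,\Pr(\xi_1+\cdots+\xi_s=km).$$
Apply the local limit theorem, Stirling's formula and Lemma \ref{model}, and divide by $m!\,k!^m$ (compare \cite[Lemma 7]{PS}). For fixed $i$ and $s\to\infty$ this gives
\begin{equation}\label{cs}
c(s,s-i)\sim\frac{e^{-(k-1)\nu/2}}{\sqrt{2\pi(1-\gamma)s}}\left(\frac{c_0\,s^{k-1}}{(k-1)!}\right)^s\left(\frac{k!\,\beta^k}{s^{k-1}}\right)^i,\qquad c_0=\frac{e^{1-k}}{\beta^{k-2}(1-\beta)}.
\end{equation}
Put $N=n^{k-1}/(k-1)!$ and
$$G(x)=(k-2)x\ln x-(1-x)\ln(1-x)+x\ln c_0 .$$
The number of members of $\cA_j$ with deficiency $i$ and $|S|=s$ is at most
\begin{equation}\label{crude}
\binom ns\,c(s,s-i)\,n^{j-i}N^{n-s-(j-i)}=O\left(n^jN^ne^{nG(s/n)}\right),
\end{equation}
uniformly in $s$. The function $G$ is convex on $[0,x_0]$ and strictly concave on $[x_0,1]$, where $x_0=(k-2)/(k-1)$. We have $\beta>x_0$ because $\gamma<1$. Also,
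$$G'(\beta)=0,\qquad G''(\beta)=-\frac{1-\gamma}{\beta(1-\beta)},\qquad G(\beta)=-(k-1)\beta-\ln(1-\beta)=\ln\frac{e\rho}k.$$

The bound (\ref{crude}) is too weak for small cores, so we treat them separately. Let $y=1/5$ for $k=3$ and $y=1/2$ for $k\geq4$. We claim that
\begin{equation}\label{num}
h:=\frac{(k-2)y\ln y}{1-y}-\ln(1-y)<G(\beta).
\end{equation}
For $k=3$ we have $\beta>0.715$, so $G(\beta)>-1.43-\ln0.285>-0.175$, while $h<-0.179$. For $k\geq4$ we have $\rho\geq1-e^{-\lambda}>1-e^{-2}$, so $e\rho/k>2/k\geq2^{3-k}=e^h$.

By (\ref{num}), $G(y)=(1-y)h+yG(1)<G(\beta)$. Since $y<x_0$, the point $\beta$ is the only maximum point of $G$ on $[y,1]$.

Suppose that $B\in\cA_j$ has $|S|\leq yn$, and put $n'=\lceil yn\rceil+j$. Stop the removal process after $n-n'$ steps and delete the heads. What remains is a member of $\cA_j$ on $n'$ vertices. So there are at most $\binom n{n'}N^{n-n'}|\cA_j(n')|$ such $B$. Let
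$$r=\limsup_{n\to\infty}\frac1n\ln\frac{|\cA_j(n)|}{N^n},$$
which is less than $+\infty$ by (\ref{crude}). The last count is at most $N^n\exp\bigl(((1-y)h+yr+o(1))n\bigr)$. Hence $r\leq\max\{G(\beta),(1-y)h+yr\}$, and (\ref{num}) forces $r\leq G(\beta)$. Thus the small cores contribute exponentially less than $N^ne^{nG(\beta)}$. Together with (\ref{crude}), this shows that the members with $|s-\beta n|>n^{2/3}$ number at most $N^ne^{nG(\beta)-cn^{1/3}}$ for some $c>0$.

Now let $|s-\beta n|\leq n^{2/3}$. There are $\binom{n-1}{k-1}^{n-s}\sim N^{n-s}e^{-k\gamma/2}$ choices of the sets $\tau(x)$. By Lemma \ref{model}, the proportion of acyclic choices tends to $(1-\gamma)e^\gamma$. So the number of members of $\cB_j$ with $|S|=s$ is uniformly asymptotic to
$$\frac{\sqrt{1-\gamma}\;e^{\gamma/2-\binom k2}}{2\pi n\beta\sqrt{1-\beta}}\left(\frac{\beta n}T\right)^jN^ne^{nG(s/n)}.$$
The sum of $e^{nG(s/n)}$ over this range is asymptotic to $(e\rho/k)^n\sqrt{2\pi n/|G''(\beta)|}$. Since $T^n/n!\sim(eN/k)^ne^{-\binom k2}/\sqrt{2\pi n}$, we obtain the first formula in (\ref{Bj}). In the same range $c(s,s-i)N^{i-j}=O(c(s,s-j))$ by (\ref{cs}). So the left side of (\ref{crude}) gives the bound for deficiency $i$.

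It remains to consider regularity. Let $B\in\cB_j$ satisfy assertion 3 of Lemma \ref{model}. Suppose that a nonzero $v\perp B$ takes one value on $S\setminus V$ and other values on $V$, where $|V|\leq\delta n$. Some core edge misses $V$, so that value is zero. Then $V$ is nonempty, and no core edge meets it exactly once. By assertion 3, $V$ is a union of thin cycles along which $v$ alternates in sign. These cycles are even. Conversely, alternating signs on an even thin cycle give a vector orthogonal to the core. So $B$ is regular exactly when it has no even thin cycle of length at most $\delta n$. The probability of this event tends to
$$\exp\Bigl(-\sum_{l=2,4,\ldots}\frac{\gamma^l}{2l}\Bigr)=(1-\gamma^2)^{1/4}.$$
The last assertion follows as well, since $\delta<\beta/2$.
\qed

The next lemma says that adding random edges and deleting random core edges are inverse operations in distribution.

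\begin{lm}\label{couple}
Fix $j\geq0$ and $a\geq1$. Let $K$ be uniform in $\cG_{j+a}$, and let $f_1,\ldots,f_a$ be independent uniform edges of $H$. Let $B$ be uniform in $\cG_j$, and let $g_1,\ldots,g_a$ be independent uniform core edges of $B$. Then the laws of
$$(K\cup\{f_1,\ldots,f_a\},f_1,\ldots,f_a)\qquad\mbox{and}\qquad(B,g_1,\ldots,g_a)$$
are close.
\end{lm}

\proof Add a new edge $f$ to a member of $\cG_{i+1}$. The new core consists of the old core, the edge $f$, and the outer edges whose heads are reached by $f$. Indeed, all degrees in this family are at least two, and the other outer edges can still be removed. The deficiency drops by one. The set $S$ does not shrink and the orthogonal complement does not grow, so the result lies in $\cG_i$.

Hence the first law is close to the uniform law on a set $\Omega_1$ of $(1+o(1))|\cG_{j+a}|T^a$ tuples. This set is contained in the set $\Omega_2$ of all tuples formed by a member of $\cG_j$ and $a$ distinct core edges of it. By Theorem \ref{count} the size of the core is concentrated. So the second law is close to the uniform law on $\Omega_2$, and $|\Omega_2|\sim|\cG_j|(\beta n)^a$. By (\ref{Bj}), $|\Omega_1|\sim|\Omega_2|$.
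\qed

\section{Asymptotics of the number of nonsingular sparse matrices.}

We need two published results. The first is the theorem of Pittel and Sorkin \cite[Theorem 2]{PS}, which extends the work of Dubois and Mandler \cite{DM}. Let $A$ be a uniform $m\times s$ $\{0,1\}$-matrix with row sums $k\geq3$ and column sums at least two. Suppose that $\liminf m/s>2/k$ and $s-m\to+\infty$. Then the system $Ax=b$ with uniform $b$ is whp solvable over ${\bf F}_2$.

A system with dependent rows is solvable with probability at most $1/2$. So the rows of $A$ are whp independent over ${\bf F}_2$, and hence over $\R$. Outer edges take part in no dependence, and $|\cG_a|/|\cB_a|$ has a positive limit that does not depend on $a$. Therefore
\begin{equation}\label{ps}
\lim_{a\to\infty}\limsup_{n\to\infty}\Pr(\mbox{a uniform member of }\cG_a\mbox{ is dependent})=0.
\end{equation}

The second is the Kolmogorov--Rogozin inequality \cite{Rog}. If $L$ independent random variables take finitely many values and have no atom larger than $1-c$, then their sum has no atom larger than $C/\sqrt{cL}$, where $C$ is absolute.

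We close the gap between deficiency $a$ and deficiency $0$ with a few rows that have good anticoncentration. This follows the idea of rank boosting in \cite{FKSS,GKSS}, where vertices of high degree serve the same purpose. The even thin cycles correspond to the special cycles of \cite{GKSS}.

\begin{thm}\label{basis}
A uniform member of $\cG_0$ is whp a basis of $\R^n$.
\end{thm}

\proof Fix integers $a$, $L$ and $J>a$, and let $K$ be uniform in $\cG_J$. Call an edge of $H$ {\it deep} if it has exactly one outer vertex $x_1$, and there are outer vertices $x_2,\ldots,x_L$ with
$$\tau(x_l)\setminus S=\{x_{l+1}\}\quad(l<L),\qquad\tau(x_L)\subset S .$$
In $\cM(s,J)$ a given outer vertex starts such a path with probability tending to $(\gamma\beta^{k-2})^{L-1}\beta^{k-1}$. These events are asymptotically independent for two different vertices. By Chebyshev's inequality, whp there are at least $pT$ deep edges, where $p=p(k,L)>0$. We work on this event.

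Given $K$, choose independently $f_1,\ldots,f_{J-a}$ uniformly from $H$, and $f_{J-a+1},\ldots,f_J$ uniformly from the deep edges. Put $K_i=K\cup\{f_1,\ldots,f_i\}$. Let $p'\geq p$ be the proportion of deep edges. The unordered sample differs in law from $J$ uniform edges only through the number of its deep members, which is $a+{\rm Bin}(J-a,p')$ instead of ${\rm Bin}(J,p')$. The distance between these laws is $O_{a,p}(J^{-1/2})$. By Lemma \ref{couple}, $K_J$ is within $O_{a,p}(J^{-1/2})+o(1)$ of uniform on $\cG_0$. By the same lemma, $K_{J-a}$ is close to uniform on $\cG_a$.

Fix $i>J-a$. We show that
\begin{equation}\label{step}
\Pr(f_i\in{\rm span}\,K_{i-1})\leq C(k)L^{-1/2}+o(1).
\end{equation}
Condition on the core of $K$, on all the sets $\tau(x)\setminus S$, and on $f_1,\ldots,f_i$. The sets $\tau(x)\cap S$ are then independent uniform subsets of $S$ of known sizes. Let $W$ be the set reached by $f_1\cup\cdots\cup f_{i-1}$. Whp the path $x_1,\ldots,x_L$ of $f_i$ avoids $W$. This follows from assertion 2 of Lemma \ref{model}, because the law of a deep edge has density at most $1/p$ with respect to the uniform law.

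Expose $\tau(x)$ for $x\in W$. By (\ref{ext}), this determines the restrictions to $S$ of all vectors orthogonal to $K_{i-1}$. Since $K_{i-1}$ has fewer than $n$ edges, we can choose a nonzero restriction. Let $v$ be its extension. Then
$$\langle v,f_i\rangle=\sum_{y\in f_i\cap S}v_y+\sum_{l=1}^L(-1)^l\zeta_l,\qquad\zeta_l=\sum_{y\in\tau(x_l)\cap S}v_y .$$
The first sum is fixed, and the $\zeta_l$ are independent. Each $\zeta_l$ has at least $k-2\geq1$ terms. Conditioning on all its terms but one and using the regularity of $K$, we see that it has no atom larger than $1-\delta/2$. The Kolmogorov--Rogozin inequality gives (\ref{step}).

Thus the probability of dependence in $\cG_0$ exceeds that in $\cG_a$ by at most $aC(k)L^{-1/2}+O_{a,p}(J^{-1/2})+o(1)$. Let $n$, $J$, $L$ and $a$ tend to infinity in this order, and use (\ref{ps}).
\qed

\begin{cor}\label{light}
Fix $j\geq1$ and $\varepsilon>0$. Whp a uniform $B\in\cG_j$ is independent, and every linear hyperplane containing $B$ contains at most $\varepsilon T$ edges.
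\end{cor}

\proof By Lemma \ref{couple} and Theorem \ref{basis}, adding $j$ uniform edges to $B$ whp gives a basis. If $B$ violates the conclusion, this fails with conditional probability at least $\min(\varepsilon,1)^j$.
\qed

\begin{thm}\label{Q}
For fixed $k\geq3$ and $n\to\infty$,
$$Q_k(n)\sim(1-\gamma^2)^{1/4}\,e^{\gamma/2}\,\beta^{-1/2}\,\rho^{\,n}.$$
\end{thm}

\proof We have $Q_k(n)=n!\,|\cI_n|/T^n$ and $\cI_n\subset\cG_0$. By Theorem \ref{basis}, $|\cI_n|\sim|\cG_0|$. Now use (\ref{Bj}).
\qed

\section{An upper bound for the number of extra edges.}

Call an extra edge $e$ {\it short} if $|C(e)|=4$.

\begin{lm}\label{circ}
There is $\delta'=\delta'(k)>0$ such that the following holds for fixed $j\geq1$ and uniform $B\in\cG_j$. Whp the circuit of every extra edge that is not short contains at least $\delta'n$ core edges of $B$. For $k\geq4$ there are whp no short extra edges. For $k=3$ their number is bounded in probability, and for each fixed $u$, whp any $u$ edges of $B$ cover at least $2u$ vertices.
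\end{lm}

\proof By Lemma \ref{couple} and Theorem \ref{basis}, we can couple $B$ with a uniform $\hat B\in\cI_n$ so that whp $B\subset\hat B$. Anari, Oveis Gharan and Vinzant \cite{AOV} proved that the generating polynomial of the bases of any matroid is log-concave on the positive orthant. Apply this to $P(z)={\bf E}\prod_{e\in\hat B}z_e$. Each edge lies in $\hat B$ with probability $n/T$, so the tangent plane at $(1,\ldots,1)$ gives $\ln P(z)\leq\frac nT\sum_e(z_e-1)$. Take $z_e=T/n$ on a set $U$ and $z_e=1$ elsewhere. We get
$$\Pr(U\subset\hat B)\leq(en/T)^{|U|}.$$
So for $u\leq r\leq ku$, the expected number of $u$-subsets of $\hat B$ that cover at most $r$ vertices is at most
\begin{equation}\label{sparse}
\binom nr\binom{\binom rk}{u}\left(\frac{en}T\right)^u\leq C^u\left(\frac un\right)^{(k-1)u-r}\qquad(r\leq n).
\end{equation}
Taking $k=3$ and $r=2u-1$ proves the last assertion.

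Let $e$ be extra, $U=C(e)\setminus\{e\}$ and $u=|U|$. No three vertices of the cube are collinear, so $u\geq3$. A circuit has no vertex of degree one, so $U$ covers all vertices of $e$ and at most $r=\lfloor k(u+1)/2\rfloor$ vertices in total. For this $r$ the exponent in (\ref{sparse}) is at least $u/8$, except when $k=u=3$. For small $\delta'$, the sum of $C^u(u/n)^{u/8}$ over $3\leq u\leq2\delta'n$ is $o(1)$. In the exceptional case (\ref{sparse}) is $O(1)$, and each $U$ accounts for at most $\binom63$ extra edges.

Finally, suppose that $C(e)$ contains an outer edge with head $x$. Then $x$ lies in another edge of $C(e)$, which is either $e$ or an outer edge with an arrow to $x$. By acyclicity, $e$ reaches $x$. So by Lemma \ref{model}, whp every $C(e)$ has only $O(\ln n)$ outer edges.
\qed

Corollary \ref{light} gives only $D(B)=o(n^k)$. The two lemmas of Section 3 improve this to a constant.

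\begin{thm}\label{extra}
For uniform $B\in\cG_1$, the number $D(B)$ is bounded in probability.
\end{thm}

\proof For $j\geq1$ and uniform $B\in\cG_j$, put
$$\theta_j=\lim_{Y\to\infty}\limsup_{n\to\infty}\Pr(D(B)>Y).$$
We prove that $\theta_j\leq\theta_{j+1}$ and that $\theta_j\to0$. Together these give $\theta_1=0$.

Let $K$ be uniform in $\cG_{j+2}$, let $f,g$ be independent uniform edges, and put $B=K\cup\{f,g\}$. By Lemma \ref{couple} we may also regard $B$ as uniform in $\cG_j$, and $f,g$ as independent uniform core edges of $B$. We call this the second description.

Fix a small $\varepsilon>0$. Discarding an event of probability $o(1)$, assume that $K$ satisfies Corollary \ref{light} and that $B$ is independent. The edges outside ${\rm span}\,K$ define points of the projective space of $\R^n/{\rm span}\,K\cong\R^{j+2}$. Give each of these edges mass $1/T$, and let $\mu$ be the resulting measure. Its mass is at least $1-\varepsilon$, and every hyperplane has mass at most $\varepsilon$.

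{\it Monotonicity.} Let $x,y$ be the points of $f,g$, and let $\ell$ be their line. Then $\mu(\ell)\leq\varepsilon$, and
$$T\mu(\ell)=D(B)+2-D(K),\qquad T\mu(x)=D(B\setminus\{g\})+1-D(K).$$
Let $E_g$ be the event $D(B\setminus\{g\})+1\leq\varepsilon(D(B)+2)$, and define $E_f$ in the same way. The event $E_g$ implies $\mu(x)\leq\varepsilon\mu(\ell)$, and $E_f$ implies $\mu(y)\leq\varepsilon\mu(\ell)$. By Lemma \ref{beck}, $\Pr(E_f\cap E_g)\leq\omega(\varepsilon)+o(1)$.

In the second description, $E_f$ and $E_g$ are independent and equally likely given $B$. So Jensen's inequality gives $\Pr(E_g)\leq\sqrt{\omega(\varepsilon)}+o(1)$. Therefore
$$\Pr(D(B)>Y)\leq\Pr\bigl(D(B\setminus\{g\})>\varepsilon Y-1\bigr)+\sqrt{\omega(\varepsilon)}+o(1).$$
The law of $B\setminus\{g\}$ is close to uniform on $\cG_{j+1}$. Let $n\to\infty$, then $Y\to\infty$, then $\varepsilon\to0$. We obtain $\theta_j\leq\theta_{j+1}$.

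{\it Decay.} Fix $K$, and consider the ordered triples of edges $(f,g,e)$ whose points are distinct and collinear. Give such a triple the weight
$$\frac1{T^2\,D(K\cup\{f,g\})}.$$
(A weight of this kind is also used in \cite{Xie}.) It depends only on the line, so it is symmetric in $f,g,e$. For given $f,g$, the edge $e$ runs over those extra edges of $B$ for which $f,g\in C(e)$. Hence each ordered pair of edges receives total weight at most $T^{-2}$, and all three marginals on pairs of points are at most $\mu\times\mu$. For $\varepsilon<1/(j+3)$, Lemma \ref{sg} applies to the normalization of $\mu$. So the total weight is at most $4/(j+2)$.

Averaged over $K$, the total weight is the probability that $D(B)\geq1$ and that a uniformly chosen extra edge has both $f$ and $g$ in its circuit. We estimate it in the second description. By Lemma \ref{circ}, the circuit of an extra edge that is not short contains $f$ and $g$ with probability at least $(\delta')^2$. Writing $D_0$ for the number of short extra edges, we get
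$$\frac{(\delta')^2}2\bigl(\Pr(D(B)>Y)-\Pr(D_0>Y/2)\bigr)\leq\frac4{j+2}+o(1).$$
Since $D_0$ is bounded in probability, $\theta_j\leq8(\delta')^{-2}/(j+2)$.
\qed

\section{Asymptotics of the number of threshold functions on a layer.}

Put $\kappa_k=1$ for $k\geq4$. For $k=3$ define
$$R(z)=\frac{e^{\lambda z}-1}{e^\lambda-1},$$
$$\Phi(z)=e^{2\gamma(z-1)}\left[3\beta(2+\beta)R(z)^2+2(1-\beta)(2+\beta)R(z)+(1-\beta)^2\right],$$
\begin{equation}\label{kappa}
\kappa_3=\exp\left(-\Phi(1)+2\int_{1/2}^1\Phi(z)\,dz\right).
\end{equation}

\begin{lm}\label{weight}
The sum of $w(B)$ over $B\in\cG_1\cap\cI_{n-1}$ is $(\kappa_k+o(1))|\cG_1|$.
\end{lm}

\proof Let $B$ be uniform in $\cG_1$; it is whp independent. Define $w_0(B)$ in the same way as $w(B)$, but using only the short extra edges. Then $0\leq w_0(B)-w(B)\leq\sum1/|C(e)|$, where the sum is over the other extra edges. By Lemma \ref{circ} and Theorem \ref{extra}, this sum tends to zero in probability. For $k\geq4$ we have $w_0(B)=1$ whp, and the lemma follows. From now on $k=3$.

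Consider a circuit of four edges. The coefficients of its linear relation are nonzero and sum to zero. So each covered vertex lies either in all four edges or in two edges with opposite coefficients. The edges are distinct, so at least two of the three splittings into pairs occur. Hence the relation has the form $e_1+e_2=e_3+e_4$. A vertex common to all four edges would give three edges of $B$ on at most five vertices, which whp does not happen. So the circuit has the form
$$\{a,b,x\},\quad\{a,b,y\},\quad\{a',b',x\},\quad\{a',b',y\}.$$

Call two edges $\{a,b,x\},\{a,b,y\}$ of $B$ {\it twins}. The {\it index} $d$ of the pair is the number of other edges of $B$ through $x$ or $y$. By the last assertion of Lemma \ref{circ}, whp every connected part of $B$ with at most six edges has at most one cycle in its incidence graph. So different pairs of twins, taken with their adjacent edges, are vertex-disjoint. A pair of index $d$ gives exactly $d$ short extra edges, obtained by exchanging $x$ and $y$, and all short extra edges arise in this way.

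Generate the order on $H$ by independent uniform labels in $[0,1]$. Let $t$ be the smaller label of two twins. Given $t$, each of their $d$ extra edges independently fails to be first in its circuit with probability $1-t+t^2/2=(1+(1-t)^2)/2$. This quantity is uniform on $[1/2,1]$. Thus, if $X_d$ is the number of pairs of index $d$, then whp
\begin{equation}\label{prod}
w_0(B)=\prod_{d\geq0}\left(2\int_{1/2}^1z^d\,dz\right)^{X_d}.
\end{equation}

We find the law of the $X_d$ in the model $\cM(s,1)$. Twins form a cycle of the incidence graph. We omit thin and directed cycles of length two, since they do not occur in $\cG_1$.

Each of $x,y$ receives a number of further arrows that is asymptotically Poisson with mean $\gamma$. This gives a factor $e^{2\gamma(z-1)}$ in the generating function of the index. The remaining edges at such a vertex contribute the following factor:
\begin{itemize}
\item $\varphi'(\lambda z)/\varphi'(\lambda)=R(z)$, if the twin containing it is a core edge;
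\item $1$, if it is the head of that twin;
\item $\beta\varphi(\lambda z)/\varphi(\lambda)+(1-\beta)z=R(z)$, if it lies in the set $\tau$ of an outer twin, and so is an asymptotically uniform vertex.
\end{itemize}
There are four kinds of twins.
\begin{enumerate}
\item Two core edges. Their expected number is asymptotic to
$$\frac{(6m)^2\left[\left(\sum d_x(d_x-1)\right)^2-(2s_2)^2\right]}{4(3m)^4}\to\nu^2-(1-\beta)^2=3\beta(2+\beta).$$
The factor is $R(z)^2$.
\item A core edge containing $\tau(y)$, and the edge with head $y$. The expected number is asymptotic to $(n-s)\cdot3m/\binom n2\to6\beta(1-\beta)$. The factor is $R(z)$.
\item Outer edges with $\tau(y)=\{a,b\}$ and $\tau(a)=\{b,x\}$. The expected number is asymptotic to $(n-s)^2(2/n)^2\to4(1-\beta)^2$. The factor is $R(z)$.
\item Outer edges with $\tau(x)=\tau(y)$. The expected number is asymptotic to $\binom{n-s}2/\binom n2\to(1-\beta)^2$. The factor is $1$.
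\end{enumerate}
Adding these, we find that ${\bf E}X_d$ tends to the coefficient of $z^d$ in $\Phi(z)$, and that $\sum_d{\bf E}X_d\to\Phi(1)$.

The factorial moment computation of Lemma \ref{model} applies jointly to the $X_d$ and to the variables of that lemma. They converge to independent Poisson variables. Up to an event of probability $o(1)$, membership in $\cG_1$ means the absence of loops, directed cycles, and even thin cycles of length at most $\delta n$. By the tail estimate in Lemma \ref{model}, this conditioning does not change the limit law of the $X_d$. Taking expectations in (\ref{prod}) gives (\ref{kappa}).
\qed

\begin{thm}\label{main}
For fixed $k\geq3$ and $n\to\infty$,
$$t_k(n)\sim2\eta^{\bigstar}(H)\sim\kappa_k\,\beta\,Q_k(n)\cdot2\binom{T-1}{n-1}.$$
\end{thm}

\proof We evaluate the terms in Lemma \ref{nbc}. By Theorem \ref{count} we may ignore the members of $\cI_{n-1}$ and $\cI_{n-2}$ with $|S|<\beta n/3$. If ${\rm span}\,B$ contains all edges on some set of at least $\beta n/3$ vertices, then $w(B)=O(n/T)$ by (\ref{wup}). This applies to every remaining independent $B$ of deficiency zero, because its core spans $\R^S$.

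In $b_{n-1}$, the sets of deficiency zero therefore contribute $O(n|\cB_1|\cdot n/T)=o(|\cG_1|)$. By the last assertion of Theorem \ref{count}, the same bound on $w(B)$ holds for all but $o(|\cB_1|)$ of the independent sets in $\cB_1\setminus\cG_1$. So Lemma \ref{weight} gives
$$b_{n-1}\sim\kappa_k|\cG_1|.$$

In $b_{n-2}$, the sets of deficiency one or two contribute $O(n|\cB_2|)$. Those of deficiency zero contribute $O(n^2|\cB_2|\cdot n/T)$. Since $|\cB_2|=O(n|\cG_1|/T)$, we get $b_{n-2}=o(|\cG_1|)$. Also $n^6T^{-3}|\cI_n|=O(n^5T^{-2}|\cG_1|)=o(|\cG_1|)$.

Hence $t_k(n)\sim2\eta^{\bigstar}(H)\sim2\kappa_k|\cG_1|$. Finally, by (\ref{Bj}), Theorem \ref{basis} and the relation $n^2=o(T)$,
$$|\cG_1|\sim\frac{\beta n}T\,|\cI_n|=\beta\,Q_k(n)\frac{T^{n-1}}{(n-1)!}\sim\beta\,Q_k(n)\binom{T-1}{n-1}.$$
The explicit formula in the Introduction follows from Theorem \ref{Q} and Stirling's formula.
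\qed

\begin{rem}
The condition $k\geq3$ is necessary. The number $t_2(n)$ has order $n!/(\ln2)^n$ {\rm\cite{BP}}. On the other hand, a spanning tree with one added edge that closes a triangle is a basis, so $|\cI_n|\geq n^{n-3}$ for $k=2$. Since $e\ln2>1$, the ratio of $t_2(n)$ to $Q_2(n)\binom{T-1}{n-1}$ tends to zero exponentially.
\end{rem}

\end{document}
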